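# ROBUSTNESS AT EVERY RADIUS, STOCHASTIC DOMINANCE, AND THE RÉNYI DIVERGENCES

Claude

*Autonomous unpublished manuscript*

**Abstract**

The neighborhoods of a nominal distribution under a stochastic divergence give a spectrum of worst-case expectations, one for each radius. Two losses can be compared without choosing a radius, by asking that one be no worse than the other at all radii. For the superquantile divergence, this comparison is second-order stochastic dominance. For some other divergences, it can be overturned by mixing both losses with the same third loss. We determine when that cannot happen.

The setting is that of finitely valued losses, and of divergences that are law invariant and do not increase under conditioning. Neither smoothness nor a φ-divergence formula is assumed. The comparison survives mixing if and only if the neighborhoods are, up to relabeling of the radii, those of a Rényi divergence of some order in $[-\infty,\infty]$. The two ends of this range are the contamination model and the superquantile divergence. The result follows from a classification of all totally ordered families of law-invariant, positively homogeneous, coherent measures of risk whose unanimous ranking survives mixing.

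**Keywords:** *distributionally robust optimization, stochastic divergences, coherent measures of risk, stochastic dominance, independence axiom, Rényi divergences, superquantile divergence.*

## 1 Robustness without a radius

A user of distributional robustness makes two choices. One is a divergence $\mathcal I(P\|P_0)$, which says how far a distribution $P$ is from the nominal $P_0$. The other is a radius $\beta$. A loss $X$ is then assessed by

$$\mathcal R_\beta(X)=\max\{\,E_P[X]\mid \mathcal I(P\|P_0)\le\beta\}. \tag{1.1}$$

The radius is often hard to justify, so conclusions that do not depend on it have special value. That leads to the ordering

$$X\preceq Y\quad\Longleftrightarrow\quad \mathcal R_\beta(X)\le\mathcal R_\beta(Y)\ \text{ for all }\beta. \tag{1.2}$$

What kind of ordering is this? Rockafellar [16] put stochastic divergences on an axiomatic footing and introduced the *superquantile divergence*, for which the functionals (1.1) run through conditional value-at-risk (CVaR) at all levels. He proposed viewing the family (1.1) of any divergence as a counterpart of the CVaR spectrum. A central property of the CVaR spectrum is that its ordering (1.2) is second-order stochastic dominance for losses, as in Ogryczak and Ruszczyński [12]:

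$$E[(X-t)_+]\le E[(Y-t)_+]\quad\text{for all }t. \tag{1.3}$$

These conditions are linear in the distributions, and that underlies optimization with dominance constraints [5]. We ask how far the analogy goes. *For which divergences is (1.2) a stochastic dominance?*

The least one would expect of a dominance is that it can be verified case by case. If $X$ is no worse than $Y$ conditionally on an event, and also conditionally on its complement, then it should be no worse overall. This amounts to saying that the ordering survives mixing both sides with a common third distribution, which is one half of the independence axiom. Total variation already fails the test.

Some divergences are known to pass. For Kullback-Leibler divergence, (1.1) is entropic value-at-risk [1], and (1.2) compares exponential moments. Rényi divergences of order above 1 give the higher-moment risk measures of Krokhmal [8]; see also Pichler and Schlotter [14]. Pinelis [15] showed that these are monotone under higher-order dominance. The closest work to ours is that of Pichler [13, Theorem 4.3]. For the spectrum generated by a monotone norm, he identified (1.2) with the comparison of $\|(X-t)_+\|$ and $\|(Y-t)_+\|$ for all $t$. For $\mathcal L^p$ norms, that is higher-order dominance.

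Those results start from a formula and find the ordering. We go in the other direction, which to our knowledge has not been done. Among law-invariant divergences that do not increase under conditioning, survival under mixing alone forces the neighborhoods to be Rényi neighborhoods. Earlier characterizations impose axioms on a single functional, such as time consistency for entropic risk [9], the axioms for optimized certainty equivalents in [3], or additivity over independent experiments, which leads to mixtures of Rényi divergences [11]. Our hypothesis concerns only the incomplete ordering (1.2), and it selects a single Rényi order.

The proof uses only that the risk measures are law invariant, coherent and nested, so we work at that level of generality. Section 2 sets up the framework, and Section 3 describes the Rényi orderings. Section 4 shows that mixing forces a functional equation on worst-case densities. Section 5 recovers the neighborhoods from its solutions and gives the classification, in Theorems 5.2 and 5.3.

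## 2 Spectra of risk and their orderings

Mixing changes the nominal probabilities, so the single finite state space of [16] is not enough. We accommodate all finite probability spaces at once by taking $\Omega=[0,1)$, with Lebesgue measure as $P_0$, and letting $\mathbf L$ be the space of random variables with finitely many values. A *partition* $\mathcal G$ always has finitely many cells, each of positive probability, and a *law* always has finite support.

A *density* is a $Q\in\mathbf L$ with $Q\ge0$ and $E[Q]=1$. It is *positive* if $\min Q>0$. We write

$$Q_t=1+t(Q-1),$$

which is a positive density for $0\le t<1$.

By a *risk measure* we mean a functional $\mathcal R:\mathbf L\to\mathbb R$ that depends only on the law of its argument and is coherent in the basic sense of [16]. That is, it is convex, monotone and positively homogeneous, with $\mathcal R(C)=C$ for constants. It then satisfies $\mathcal R(X+C)=\mathcal R(X)+C$ and is 1-Lipschitz in the maximum norm. It also has the well-known property (cf. [7])

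$$\mathcal R(E[X|\mathcal G])\le\mathcal R(X). \tag{2.1}$$

To see this, use law invariance to arrange that the cells are intervals and $X$ is a step function. Rotating every cell by $j/n$ of its length, $j=1,\dots,n$, gives $n$ variables with the law of $X$. Their average tends uniformly to $E[X|\mathcal G]$, and convexity gives (2.1).

The *envelope* of $\mathcal R$ is the convex set

$$\mathcal Q(\mathcal R)=\{\text{densities }Q\mid E[QX]\le\mathcal R(X)\text{ for all }X\in\mathbf L\}.$$

By (2.1), a $\mathcal G$-measurable $Q$ need only be tested against $\mathcal G$-measurable $X$. Hence the envelope contains $1$, is stable under conditioning on partitions, and contains with any density all others having the same law. The finite-dimensional duality in [16, Theorem 2.3] shows further that, for $\mathcal G$-measurable $X$, we have $\mathcal R(X)=E[QX]$ for some $\mathcal G$-measurable $Q\in\mathcal Q(\mathcal R)$.

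**Definition 2.1** (spectra and the mixing property). *A spectrum is a nonempty set $\mathbf R$ of risk measures that is totally ordered by pointwise comparison and closed under pointwise convergence. Its ordering, on random variables or their laws, is*

$$X\preceq Y\quad\Longleftrightarrow\quad\mathcal R(X)\le\mathcal R(Y)\ \text{ for all }\mathcal R\in\mathbf R .$$

*It has the mixing property if, for all laws $F,G,H$ and all $\lambda\in(0,1)$,*

$$F\preceq G\quad\Longrightarrow\quad\lambda F+(1-\lambda)H\preceq\lambda G+(1-\lambda)H. \tag{M}$$

Closedness is only a normalization, since the closure of a totally ordered family is totally ordered and has the same ordering. Every sequence in a spectrum has a monotone subsequence, which converges pointwise to a member of the spectrum.

**Definition 2.2** (law-invariant stochastic divergences). *A function $\mathcal I$ from densities to $[0,\infty]$ is a law-invariant stochastic divergence if:*

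(a) *on the densities measurable for any one partition, it is convex and lower semicontinuous, finite at positive densities, and zero exactly at $Q\equiv1$;*

(b) *it depends only on the law of $Q$, and $\mathcal I(E[Q|\mathcal G])\le\mathcal I(Q)$ for every partition $\mathcal G$.*

Condition (a) restates axioms (I1)–(I4) of [16] on each partition. Condition (b) is the usual data-processing requirement, which ties the partitions together. It holds for φ-divergences and the superquantile divergence. A Wasserstein divergence with a general transport cost lies outside this framework.

**Proposition 2.3** (the spectrum of a divergence). *For a law-invariant stochastic divergence $\mathcal I$, let*

$$\mathcal R_\beta(X)=\sup\{E[QX]\mid\mathcal I(Q)\le\beta\},\qquad 0\le\beta\le\infty .$$

(a) *These functionals form a spectrum, running continuously from $\mathcal R_0=E$ to $\mathcal R_\infty=\max$, and $\mathcal Q(\mathcal R_\beta)=\{Q\mid \mathcal I(Q)\le\beta\}$.*

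(b) *This spectrum is the closure of the set of $\mathcal R_{\mathcal I(Q)}$ with $Q$ positive and nonconstant.*

(c) *Two such divergences have the same spectrum if and only if, on the positive densities, one is a strictly increasing function of the other.*

**Proof.** Conditioning reduces the supremum to any partition for which $X$ is measurable. This gives law invariance, and [16, Theorem 2.3] gives coherence and the envelope. The function $\beta\mapsto\mathcal R_\beta(X)$ is nondecreasing, and it is concave on $[0,\infty)$. It is continuous at $0$ because the level sets on a partition are compact. It is continuous at $\infty$ because $\mathcal I$ is finite at positive densities. The family is thus a continuous image of $[0,\infty]$, hence closed, and (a) holds.

Replacing $Q$ by $Q_t$ and letting $t\nearrow1$ shows that the supremum can be restricted to positive densities. The values of $\mathcal I$ at these fill an interval from $0$ to some $\bar\beta\in(0,\infty]$, and $\mathcal R_\beta=\max$ for $\beta\ge\bar\beta$. This proves (b). It also shows that the spectrum is determined by how $\mathcal I$ ranks the positive densities. Conversely, for positive $Q$ and $Q'$, we have $\mathcal I(Q)\le\mathcal I(Q')$ exactly when every envelope from the spectrum that contains $Q'$ contains $Q$. This proves (c). □

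The ordering can also be expressed through the parent risk measure $\mathcal R_{\mathcal I}(X)=\sup_Q\{E[QX]-\mathcal I(Q)\}$. For $\tau>0$ and $0<\beta<\infty$,

$$\mathcal R_{\mathcal I}(\tau X)=\sup_{0<b<\infty}\{\tau\mathcal R_b(X)-b\},\qquad \mathcal R_\beta(X)=\inf_{\lambda>0}\lambda[\beta+\mathcal R_{\mathcal I}(X/\lambda)].$$

The first formula is immediate, and the second is [16, Theorem 4.1]. Therefore

$$X\preceq Y\quad\Longleftrightarrow\quad\mathcal R_{\mathcal I}(\tau X)\le\mathcal R_{\mathcal I}(\tau Y)\ \text{ for all }\tau>0. \tag{2.2}$$

Being better at every radius is the same as being better for the parent at every size of position.

**Example 2.4** (a reversal under total variation). *The spectrum of $\mathcal I(Q)=\frac12E|Q-1|$ violates* (M).

**Detail.** The worst case moves probability $\beta$, or as much as is available, from the lowest outcomes to the highest. Let $X=\pm1$ with equal probabilities. Let $Y$ be $0$ or $2$ with probabilities $0.9$ and $0.1$. Then

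$$\mathcal R_\beta(X)=\min\{2\beta,1\}<\min\{0.2+2\beta,2\}=\mathcal R_\beta(Y)\quad\text{for all }\beta .$$

Now replace each loss, with probability $1/2$, by the constant $2$. At $\beta=1/4$, the mixture made from $X$ has risk $1.75$, while the one made from $Y$ has risk $1.6$. □

## 3 The Rényi family and its two ends

For real $\gamma$, let $\varphi_\gamma$ be the function of Cressie and Read [4] given by $\varphi_\gamma(1)=\varphi_\gamma'(1)=0$ and $\varphi_\gamma''(q)=q^{\gamma-2}$, extended to $q=0$ by its limit.

**Definition 3.1** (Rényi spectra). *For $\gamma\in[-\infty,\infty]$, the Rényi spectrum $\mathbf R_\gamma$ is the spectrum of the divergence $\mathcal I_\gamma$, where*

$$\mathcal I_\gamma(Q)=E[\varphi_\gamma(Q)]\ \ (\gamma\text{ finite}),\qquad \mathcal I_\infty(Q)=\max Q-1,\qquad \mathcal I_{-\infty}(Q)=1-\min Q .$$

All of these satisfy Definition 2.2. The orders $\gamma=0,\frac12,1,2$ give the Burg, Hellinger, Kullback-Leibler and $\chi^2$ neighborhoods. At the upper end, $\mathcal I_\infty$ is the superquantile divergence. At the lower end, $\mathbf R_{-\infty}$ consists of the *contamination* risk measures

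$$(1-\varepsilon)E[X]+\varepsilon\max X,\qquad0\le\varepsilon\le1. \tag{3.1}$$

On positive densities, the Rényi divergence itself is, in a convenient normalization,

$$D_\gamma(Q)=\frac{\log E[Q^\gamma]}{\gamma(\gamma-1)}\ \ (\gamma\ne0,1\text{ finite}),\qquad D_0=\mathcal I_0,\quad D_1=\mathcal I_1,\quad D_\infty(Q)=\log\max Q. \tag{3.2}$$

Because $E[Q^\gamma]=1+\gamma(\gamma-1)\mathcal I_\gamma(Q)$ for finite $\gamma$, each $D_\gamma$ is a smooth function of $\mathcal I_\gamma$ with positive derivative. It is additive on products of independent densities.

For $U\ge0$, write $M_p(U)=(E[U^p])^{1/p}$ for the power mean. It is understood by continuity when $p=0,\pm\infty$ or when $U$ has zeros.

**Proposition 3.2** (the Rényi orderings). *Let $p=\gamma/(\gamma-1)$ for finite $\gamma\ne1$, and $p=1$ for $\gamma=\pm\infty$. For $\mathbf R_\gamma$, the relation $X\preceq Y$ means:*

(a) *if $1<\gamma\le\infty$, that $E[(X-t)_+^p]\le E[(Y-t)_+^p]$ for all $t$;*

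(b) *if $\gamma=1$, that $E[e^{\tau X}]\le E[e^{\tau Y}]$ for all $\tau>0$;*

(c) *if $-\infty\le\gamma<1$, that $\max X\le\max Y$ and $M_p(t-X)\ge M_p(t-Y)$ for all $t>\max Y$.*

*In every case* (M) *holds.*

Parts (a) and (b) are the known results recalled in Section 1. We give the short argument because it yields (c) at the same time.

**Proof.** Part (b) is (2.2) for the parent $\log E[e^X]$; see [16, Example 3.7]. For $\gamma>1$, the neighborhoods have the form $\{M_\gamma(Q)\le\kappa\}$ with $1\le\kappa<\infty$. For $\gamma<1$, they have the form $\{M_\gamma(Q)\ge\kappa\}$ with $0<\kappa\le1$. In both cases the set of all densities is a limiting case. Let $\rho_\kappa$ be the corresponding risk measure, and put

$$m_X(t)=\sup\{E[U(X-t)]\mid U\ge0,\ M_\gamma(U)\le1\}$$

for $\gamma>1$, with the constraint reversed to $M_\gamma(U)\ge1$ for $\gamma<1$.

For $\gamma>1$, Hölder's inequality gives $m_X(t)=M_p((X-t)_+)$. For $\gamma<1$, the reverse Hölder inequality gives $m_X(t)=-M_p(t-X)$ when $t\ge\max X$, while $m_X(t)=\infty$ when $t<\max X$. Moreover,

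$$m_X(t)=\sup_\kappa\kappa^{-1}[\rho_\kappa(X)-t],\qquad \rho_\kappa(X)=\min_t\{t+\kappa\, m_X(t)\}\quad(\kappa\ne1).$$

The first formula comes from writing $U=Q/\kappa$. The second is Lagrange duality for the constraint $E[Q]=1$, valid because all constants near $1$ satisfy the other constraints. Thus $X\preceq Y$ is equivalent to $m_X\le m_Y$, which gives (a) and (c).

Each of the listed inequalities compares either the maxima or, after a monotone transformation, the expectations of a fixed function. Both kinds survive mixing. □

**Proposition 3.3** (partial contamination spectra). *A spectrum contained in $\mathbf R_{-\infty}$ satisfies* (M) *if and only if its smallest and largest members both belong to $\{E,\max\}$.*

**Proof.** Let these members correspond to $\varepsilon_1\le\varepsilon_2$ in (3.1). Put $u=E[Y]-E[X]$ and $v=\max Y-\max X$. Every pair $(u,v)$ can occur, and $X\preceq Y$ means that $(1-\varepsilon_i)u+\varepsilon_iv\ge0$ for $i=1,2$. If both $\varepsilon_i$ lie in $\{0,1\}$, the ordering compares means, maxima, or both, and (M) holds.

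If $0<\varepsilon_1<1$, take $u<0$ and $v$ so large that $X\preceq Y$. Mixing with a high constant changes $(u,v)$ to $(\lambda u,0)$, which violates the inequality for $\varepsilon_1$. If $0<\varepsilon_2<1$, take $v<0$ and $u$ large. Mixing with a low constant gives $(\lambda u,v)$, which for small $\lambda$ violates the inequality for $\varepsilon_2$. □

## 4 What mixing does to worst-case densities

Fix a spectrum $\mathbf R$. Having no formula for its members, we study the densities at which their values are attained. These play the role of derivatives of Machina's local utility functions [10].

**Definition 4.1** (critical densities). *A density $Q$ is critical for $Y$ if some $\mathcal R\in\mathbf R$ has $Q\in\mathcal Q(\mathcal R)$ and $E[QY]=\mathcal R(Y)$. We then say that it is critical under $\mathcal R$.*

This property depends only on the joint law of $Q$ and $Y$. It is unaffected by replacing $Y$ with $aY+b$, where $a>0$.

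**Proposition 4.2** (rules for critical densities).

(a) *If $Q$ is critical for $Y$ and $X\preceq Y$, then $E[QX]\le E[QY]$.*

(b) *Let $Q^k$ be critical for $Y^k$, with both sequences uniformly bounded. Suppose that $Y^k\to Y$ in probability, that $Y$ is $\mathcal G$-measurable, and that $E[Q^k|\mathcal G]\to Q$. Then $Q$ is critical for $Y$.*

(c) *If $Q$ is critical for $Y$, then $Q$ and $Y$ are comonotone.*

(d) *If $E[Qh(Y)]<0$ for every density $Q$ that is critical for $Y$ and a function of $Y$, then $Y+th(Y)\preceq Y$ for all small $t>0$.*

(e) *On a partition into three equal cells, almost every density $Q$ has the following property. If $Q$ is critical for nonconstant $Y$ and $Y'$ on that partition, then $Y'=aY+b$ with $a>0$.*

**Proof.** Part (a) follows from $E[QX]\le\mathcal R(X)\le\mathcal R(Y)=E[QY]$.

In (b), let $Q^k$ be critical under $\mathcal R^k$, and pass to a subsequence with $\mathcal R^k\to\mathcal R\in\mathbf R$. For $\mathcal G$-measurable $X$ we have $E[QX]=\lim E[Q^kX]\le\mathcal R(X)$, so $Q\in\mathcal Q(\mathcal R)$. Since $E[Y^k|\mathcal G]\to Y$ uniformly, (2.1) gives

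$$E[QY]=\lim E[Q^kY^k]=\lim\mathcal R^k(Y^k)\ge\lim\mathcal R^k(E[Y^k|\mathcal G])=\mathcal R(Y).$$

For (c), take a partition for which both $Q$ and $Y$ are measurable. If they were strictly oppositely ordered on two cells, averaging $Q$ over those cells would stay in the envelope and increase $E[QY]$.

If (d) fails, there are $t_k\searrow0$ and $\mathcal R^k\in\mathbf R$ with $\mathcal R^k(Y+t_kh(Y))>\mathcal R^k(Y)$. Choose $Q^k\in\mathcal Q(\mathcal R^k)$, a function of $Y$, attaining the left side. Since $E[Q^kY]\le\mathcal R^k(Y)$, we get $E[Q^kh(Y)]>0$. A cluster point $Q$ is critical for $Y$ by (b) and has $E[Qh(Y)]\ge0$, a contradiction.

In (e), let $Q$ be critical for $Y$ under $\mathcal R$ and for $Y'$ under $\mathcal R'$, with $\mathcal R\le\mathcal R'$, say. Then

$$E[QY']\le\mathcal R(Y')\le\mathcal R'(Y')=E[QY'].$$

So $\mathcal R$ serves for both, and by sublinearity it serves for all $aY+a'Y'+b$ with $a,a'>0$.

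We may assume that $Q$ has three distinct values. By (c), $Y'$ is then not a negative multiple of $Y$ modulo constants. If it is not a positive multiple either, the combinations just described fill an open subset of $\mathbb R^3$. That set contains rational vectors $Y_1,Y_2$ that are linearly independent modulo constants. In the affine coordinates $(E[QY_1],E[QY_2])$, the density $Q$ lies in

$$\{(\mathcal R(Y_1),\mathcal R(Y_2))\mid\mathcal R\in\mathbf R\}.$$

This set is compact and totally ordered coordinatewise. It meets each line $x+y=c$ at most once, so it has measure zero. There are only countably many pairs $Y_1,Y_2$, and (e) follows. □

Next we need a partial converse of (M). Deriving cancellation from independence and continuity is a familiar step for incomplete preferences [6]. Here continuity can fail when a small probability is placed above the largest outcome, which explains the restriction on $H$.

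**Proposition 4.3** (cancellation). *Assume* (M). *If $\lambda F+(1-\lambda)H\preceq\lambda G+(1-\lambda)H$ for some $\lambda\in(0,1)$, and the largest outcome of $H$ does not exceed that of $G$, then $F\preceq G$.*

**Proof.** Put $\mu=(1-\lambda)/\lambda$ and

$$L_j=\frac{(n-j)F+jG+\mu H}{n+\mu},\qquad j=0,\dots,n.$$

The laws $L_j$ and $L_{j+1}$ arise by mixing the two given laws with a common one, so $L_j\preceq L_{j+1}$. Therefore

$$(1-\delta)F+\delta H\preceq(1-\delta)G+\delta H\qquad\text{for }\delta=\mu/(n+\mu). \tag{4.1}$$

Fix $\mathcal R\in\mathbf R$, let $X$ and $Y$ have laws $F$ and $G$, and let $n\to\infty$. The left side of (4.1) is the law of a variable $X^\delta$ that equals $X$ outside an event of probability $\delta$. As $E[X^\delta|X]\to X$ uniformly, (2.1) gives $\liminf\mathcal R(X^\delta)\ge\mathcal R(X)$.

The risk of the right side is at most $\mathcal R(Y^\delta)$, where $Y^\delta$ replaces $Y$ by $\max Y$ on an independent event of probability $\delta$. Choose $Q\in\mathcal Q(\mathcal R)$, a function of $Y^\delta$, attaining $\mathcal R(Y^\delta)$. It is constant on $\{Y^\delta=\max Y\}$, so it is at most $1/P_0(Y=\max Y)$ there. Hence

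$$\mathcal R(Y^\delta)\le E[QY]+\delta\,\frac{\max Y-\min Y}{P_0(Y=\max Y)}\le\mathcal R(Y)+O(\delta).$$

It follows that $\mathcal R(X)\le\mathcal R(Y)$. □

Let $K$ be a finite subset of $(-\infty,0]$ containing $0$. Let $\pi$ be a law with support $K$, and let $Y$ have that law. Define

$$\Gamma(K,\pi)=\{\psi:K\to[0,1]\mid\psi(0)=1,\ \ \psi(Y)/E[\psi(Y)]\text{ is critical for }Y\}.$$

By Proposition 4.2(c), these functions are nondecreasing and account for all the critical densities that are functions of $Y$. By 4.2(b), they form a compact set. Let $B(K,\pi)$ be its convex hull.

On the hyperplane $\{\psi(0)=1\}$ in $\mathbb R^K$, every affine function has the form $\psi\mapsto E[\psi(Y)h(Y)]$. Strict separation, together with 4.2(a) and (d), therefore shows for $\psi$ in this hyperplane that

$$\psi\in B(K,\pi)\quad\Longleftrightarrow\quad E[\psi(Y)h(Y)]\le0\ \text{ whenever }Y+h(Y)\preceq Y. \tag{4.2}$$

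**Theorem 4.4** (independence from the nominal probabilities). *Under* (M), *the set $B(K,\pi)=B(K)$ does not depend on $\pi$. For $K\subset K'$, restriction to $K$ maps $B(K')$ onto $B(K)$.*

**Proof.** Let $K\subset K'$, with equality allowed, and let $\pi,\pi'$ have these supports. Write $\pi'=\lambda\pi+(1-\lambda)H$ for a law $H$ and a small $\lambda>0$. Let $Y'$ have conditional law $\pi$ on an event $A$ of probability $\lambda$, and conditional law $H$ off $A$.

If $Y+h(Y)\preceq Y$, then (M) gives $Y'+h(Y')1_A\preceq Y'$. By 4.2(a), every $\psi\in\Gamma(K',\pi')$ then has $E[\psi(Y)h(Y)]\le0$. By (4.2), restriction maps $B(K',\pi')$ into $B(K,\pi)$. Taking $K'=K$ and exchanging $\pi$ and $\pi'$ proves the first claim.

For $K\ne K'$, we are now free to choose $\pi'$ so that $H$ has support $K'\setminus K$. Suppose that some $\psi_0\in B(K)$ is not a restriction. Separation gives $h$ on $K$ with

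$$E[\psi_0(Y)h(Y)]>0>E[\psi(Y)h(Y)]\quad\text{for all }\psi\in B(K').$$

Extend $h$ by zero to $K'$. By 4.2(d), $Y'+th(Y')\preceq Y'$ for small $t>0$. Proposition 4.3 cancels $H$ and leaves $Y+th(Y)\preceq Y$. This contradicts (4.2) for $\psi_0$. □

The gain from Theorem 4.4 is that an *extreme point* of $B(K)$ belongs to $\Gamma(K,\pi)$ for every $\pi$ at once. One such point will be enough to determine the whole spectrum. For a positive density $Q$, define

$$Z_\gamma(Q)=\varphi_\gamma'(Q)\ \ (\gamma\text{ finite}),\qquad Z_\infty(Q)=1_{\{Q=\max Q\}}.$$

Here $\varphi_\gamma'(q)=(q^{\gamma-1}-1)/(\gamma-1)$, or $\log q$ when $\gamma=1$.

**Theorem 4.5** (the form of the critical densities). *Under* (M), *either $\mathbf R\subset\mathbf R_{-\infty}$, or there is a $\gamma\in(-\infty,\infty]$ such that every positive density $Q$ is critical for $Z_\gamma(Q)$.*

**Proof.** *Case 1: for every $K$, every extreme point of $B(K)$ is constant on $K\setminus\{0\}$.* Then, for any $Y$, a critical density that is a function of $Y$ has the form $c+c'1_{\{Y=\max Y\}}$.

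Fix $\mathcal R\in\mathbf R$. Take independent $X,X'$, each with mean $0$ and maximum $1$, and put $X^\theta=(1-\theta)X+\theta X'$. For $0<\theta<1$, the maximum of $X^\theta$ occurs exactly where $X=X'=1$. A density $Q\in\mathcal Q(\mathcal R)$ of the above form that attains $\mathcal R(X^\theta)$ therefore has $E[Q(X'-X)]=0$. Hence

$$\mathcal R(X^{\theta'})\ge E[QX^{\theta'}]=\mathcal R(X^\theta)\quad\text{for all }\theta'.$$

So $\mathcal R(X^\theta)$ is constant on $(0,1)$, and by continuity $\mathcal R(X)=\mathcal R(X')$. By law invariance, $\mathcal R$ has a single value $\varepsilon\in[0,1]$ on all variables with mean $0$ and maximum $1$. Translation and scaling give (3.1).

*Case 2: some $B(K)$ has an extreme point that is not constant on $K\setminus\{0\}$.* We proceed in four steps.

*Step 1: extension to a half-line.* Enlarge $K$ by the negative rationals, one at a time. By Theorem 4.4, the preimage of an extreme point under restriction is a nonempty compact face, so it contains an extreme point. Extending in this way at every stage gives a nondecreasing function $\psi\ge0$ on $S\cup\{0\}$, where $S$ is dense in $(-\infty,0)$. It is not constant on $S$, and

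$$\psi(Y)/E[\psi(Y)]\text{ is critical for }Y\quad\text{if }Y\text{ has values in }S\text{ and }E[\psi(Y)]>0. \tag{4.3}$$

Indeed, the values of $Y$ lie in one of the enlarged sets $K'$. Alter $Y$ on an event of small probability so that its law $\pi'$ has support $K'$. The restriction of $\psi$ to $K'$ is extreme, so it lies in $\Gamma(K',\pi')$. Now apply 4.2(b) as the probability of the event tends to $0$.

Rescale $\psi$ so that $\sup_S\psi=1$, and put $l=\inf_S\psi\in[0,1)$. Define

$$g(q)=\sup\{s\mid-s\in S,\ \psi(-s)\ge q\}\quad(l<q<1),\qquad g(1)=0 .$$

On $(l,1)$, the function $g$ is finite, positive, nonincreasing and left-continuous.

*Step 2: filling in the jumps.* We claim that $U/E[U]$ is critical for $Y$ whenever $E[U]>0$ and each value of the pair $(Y,U)$ has one of the forms

$$(x,\psi(x))\text{ with }x\in S,\qquad(-g(q),q)\text{ with }l<q\le1. \tag{4.4}$$

Let $\mathcal G$ be the partition generated by $(Y,U)$. We construct $Y^k$ with values in $S$, cell by cell.

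- On a cell of the first form, let $Y^k=Y$.
- On a cell with value $(0,1)$, let $Y^k$ be a point of $S$ tending to $0$.
- On a cell with value $(-g(q),q)$ and $q<1$, choose points $x_k'<-g(q)<x_k''$ of $S$ tending to $-g(q)$. Then $\psi(x_k')<q\le\psi(x_k'')$. Split the cell between these two values so that $\psi(Y^k)$ averages to $q$ on it.

Then $Y^k\to Y$ and $E[\psi(Y^k)|\mathcal G]\to U$. The claim follows from (4.3) and 4.2(b).

*Step 3: $l=0$.* Suppose that $l>0$, and work on three equal cells. The densities $Q$ proportional to $(l,q_2,q_3)$, with $l<q_2<q_3<1$, fill an open set of densities. Take $x_k\to-\infty$ in $S$. By Step 2, the density proportional to $(\psi(x_k),q_2,q_3)$ is critical for

$$|x_k|^{-1}\big(x_k,-g(q_2),-g(q_3)\big).$$

By 4.2(b), $Q$ is critical for $(-1,0,0)$.

But $Q$ is also proportional to $(l/q_3,q_2/q_3,1)$. By Step 2 it is critical for $(-g(l/q_3),-g(q_2/q_3),0)$ as well, and the last two entries of this vector differ. That contradicts 4.2(e).

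*Step 4: the functional equation.* Fix $c\in(0,1)$. For $q_1,q_2\in(0,1)$, the vectors $(q_1,q_2,1)$ and $(cq_1,cq_2,c)$ normalize to the same density. By Step 2, that density is critical for both

$$-(g(q_1),g(q_2),0)\qquad\text{and}\qquad-(g(cq_1),g(cq_2),g(c)).$$

The first vector is nonconstant. By 4.2(e), for almost all $(q_1,q_2)$ the second is a nonnegative multiple of the first plus a constant. The ratio $[g(cq)-g(c)]/g(q)$ therefore agrees at $q_1$ and $q_2$ for almost all pairs. By Fubini's theorem and left-continuity, it equals a constant $\sigma(c)\ge0$ on all of $(0,1)$. Thus

$$g(cq)=g(c)+\sigma(c)g(q)\qquad\text{for all }c,q\in(0,1). \tag{4.5}$$

This is the classical equation behind the generalized Pareto distributions (cf. [2]), and it is quickly solved. Exchanging $c$ and $q$ shows that $\sigma=1+kg$ for a constant $k$.

If $k=0$, then $g$ is a monotone solution of $g(cq)=g(c)+g(q)$. Hence $-g$ is a positive multiple of $\log q$, and we put $\gamma=1$.

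If $k\ne0$, then $\sigma$ is monotone and (4.5) gives $\sigma(cq)=\sigma(c)\sigma(q)$. Should $\sigma$ vanish at some $c$, it vanishes at every $c^{1/n}$ and below, hence everywhere. Then $g$ is a positive constant on $(0,1)$, and we put $\gamma=\infty$. Otherwise $\sigma(q)=q^r$ with $r\ne0$. Since $g>0$, the function $-g$ is then a positive multiple of $(q^r-1)/r$, and we put $\gamma=r+1$.

Finally, for a positive density $Q$, apply Step 2 to $U=Q/\max Q$ and $Y=-g(U)$. In each of the three cases, $Y=aZ_\gamma(Q)+b$ with $a>0$. □

## 5 Recovering the neighborhoods

The second alternative in Theorem 4.5 says that, at every positive density, some envelope shares a supporting hyperplane with a Rényi neighborhood. We must pass from this local information to the neighborhoods themselves. On a fixed partition, the positive densities with a given value of $\mathcal I_\gamma$ need not form a connected set. Products of independent densities will supply the connecting paths.

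**Proposition 5.1** (from supporting hyperplanes to neighborhoods). *Let $\gamma\in(-\infty,\infty]$. If every positive density $Q$ is critical for $Z_\gamma(Q)$, then $\mathbf R=\mathbf R_\gamma$.*

**Proof.** Write $Z=Z_\gamma$ and fix $\mathcal R\in\mathbf R$. For positive densities $W$ and $W'$,

$$W'\in\mathcal Q(\mathcal R),\quad E[Z(W)(W'-W)]>0\quad\Longrightarrow\quad W\in\mathcal Q(\mathcal R). \tag{5.1}$$

Indeed, let $W$ be critical for $Z(W)$ under $\mathcal R'$. Then $\mathcal R(Z(W))>\mathcal R'(Z(W))$. Total ordering forces $\mathcal R\ge\mathcal R'$, and so $W\in\mathcal Q(\mathcal R')\subset\mathcal Q(\mathcal R)$.

We claim next that, for positive densities $Q$ and $Q'$,

$$Q'\in\mathcal Q(\mathcal R),\quad\mathcal I_\gamma(Q)<\mathcal I_\gamma(Q')\quad\Longrightarrow\quad Q\in\mathcal Q(\mathcal R). \tag{5.2}$$

By law invariance, we may take $Q$ and $Q'$ independent. Put $a(t)=D_\gamma(Q_t)$ and $b(s)=D_\gamma(Q_s')$. These functions are continuously differentiable and nondecreasing on $[0,1]$, vanish at $0$, and satisfy $a(1)<b(1)$. Also $b'>0$ on $(0,1]$, because $s\mapsto\mathcal I_\gamma(Q_s')$ is convex and vanishes only at $0$.

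Choose an affine function $d$ on $[0,1]$ with $a(1)<d(0)<d(1)=b(1)$, and set

$$s(\theta)=b^{-1}\big(d(\theta)-a(1-\theta)\big),\qquad W^\theta=Q_{1-\theta}\,Q'_{s(\theta)} .$$

The argument of $b^{-1}$ increases from a positive number to $b(1)$. So $W^\theta$ is a continuously differentiable path of positive densities on a single partition, and additivity of $D_\gamma$ gives

$$D_\gamma(W^\theta)=d(\theta),\qquad W^1=Q',\qquad E[W^0|Q]=Q .$$

For finite $\gamma$, we have $E[Z(W^\theta)\dot W^\theta]=\frac{d}{d\theta}\mathcal I_\gamma(W^\theta)>0$ on $[0,1]$. By uniform continuity, there is an $\eta>0$ such that

$$E[Z(W^\theta)(W^{\theta'}-W^\theta)]>0\qquad\text{whenever }0<\theta'-\theta<\eta. \tag{5.3}$$

For $\gamma=\infty$, (5.3) holds as well. When $\theta<1$, $Z(W^\theta)$ is the indicator of the fixed event where both $Q$ and $Q'$ are maximal, and on that event $W^{\theta'}=e^{d(\theta')}$ for every $\theta'$.

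Finitely many applications of (5.1), going backward from $W^1$, now put $W^0$ in $\mathcal Q(\mathcal R)$. Conditioning puts $Q$ there too, which proves (5.2).

Let $\beta\in[0,\infty]$ be the supremum of $\mathcal I_\gamma$ over the positive densities in $\mathcal Q(\mathcal R)$. Let $\mathcal R_\beta$ be the member of $\mathbf R_\gamma$ with that radius. If $Q\in\mathcal Q(\mathcal R)$, then $\mathcal I_\gamma(Q_t)\le\beta$ for $0\le t<1$, and hence $\mathcal R\le\mathcal R_\beta$. If $\beta>0$ and $\mathcal I_\gamma(Q)\le\beta$, then $\mathcal I_\gamma(Q_t)<\beta$ for $0\le t<1$, so $Q_t\in\mathcal Q(\mathcal R)$ by (5.2). Hence $\mathcal R\ge\mathcal R_\beta$, an inequality that also holds when $\beta=0$ because $\mathcal R\ge E$. This shows that $\mathbf R\subset\mathbf R_\gamma$.

It remains to see that no radius is missing. A positive nonconstant $Q$ is critical for $Z(Q)$ under some $\mathcal R_\beta\in\mathbf R$, and necessarily $\beta\ge\mathcal I_\gamma(Q)$. If this inequality were strict, $Q_t$ would lie in the envelope for some $t>1$. That is impossible, because

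$$E[Z(Q)(Q_t-Q)]=(t-1)\operatorname{cov}(Z(Q),Q)>0 .$$

So $\mathbf R$ contains $\mathcal R_{\mathcal I_\gamma(Q)}$ for every such $Q$. Proposition 2.3(b) gives $\mathbf R=\mathbf R_\gamma$. □

**Theorem 5.2** (classification of the spectra that survive mixing). *A spectrum $\mathbf R$, as in Definition 2.1, satisfies* (M) *if and only if one of the following holds:*

(a) *$\mathbf R=\mathbf R_\gamma$ for some $\gamma\in(-\infty,\infty]$;*

(b) *$\mathbf R\subset\mathbf R_{-\infty}$, and its smallest and largest members belong to $\{E,\max\}$.*

*In case* (a), *no other spectrum has the same ordering.*

**Proof.** Sufficiency is in Propositions 3.2 and 3.3. Necessity follows from Theorem 4.5 and Propositions 3.3 and 5.1.

For the last claim, observe that a spectrum of type (a) falls under Case 2 in the proof of Theorem 4.5. For finite $\gamma$, a positive density $Q$ with three distinct values is critical for $Z_\gamma(Q)$ by convexity, and it is a function of $Z_\gamma(Q)$. For $\gamma=\infty$, the density $(0,\frac32,\frac32)$ on three equal cells is critical for $(-2,-1,0)$. Neither is possible in Case 1.

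Any spectrum with the same ordering satisfies (M), and by (4.2) it has the same sets $B(K)$. The order produced in Case 2 is computed from those sets alone. Proposition 5.1 therefore identifies both spectra with the same Rényi spectrum. □

No continuity in a parameter was assumed, nor that the spectrum reaches the mean or the maximum. In case (a) these are conclusions. In particular, deleting any nonempty open interval of levels from the CVaR spectrum destroys the mixing property.

We can now answer the question raised in Section 1.

**Theorem 5.3** (the divergences that yield a stochastic dominance). *Let $\mathcal I$ be a law-invariant stochastic divergence, as in Definition 2.2, and let $\preceq$ be its ordering* (1.2) *on $\mathbf L$.*

(a) *The ordering satisfies* (M) *if and only if, for some $\gamma\in[-\infty,\infty]$, $\mathcal I$ is a strictly increasing function of $\mathcal I_\gamma$ on the positive densities. Equivalently, its spectrum is $\mathbf R_\gamma$.*

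(b) *The ordering has the form "$E[u(X)]\le E[u(Y)]$ for all $u\in\mathcal U$," for some class $\mathcal U$ of functions $u:\mathbb R\to\mathbb R$, if and only if the condition in* (a) *holds with $\gamma\in[1,\infty]$.*

(c) *The ordering is second-order dominance* (1.3) *if and only if that condition holds with $\gamma=\infty$, so that the neighborhoods are those of the superquantile divergence.*

**Proof.** The spectrum of $\mathcal I$ runs continuously from $E$ to $\max$. If it is contained in $\mathbf R_{-\infty}$, it is therefore all of $\mathbf R_{-\infty}$. Part (a) now follows from Theorem 5.2 and Proposition 2.3(c). Part (c) follows from Proposition 3.2(a) and the last claim of Theorem 5.2.

In (b), sufficiency is in Proposition 3.2. Conversely, an ordering of the stated form satisfies (M) and permits cancellation of every law $H$. We show that cancellation fails when $\gamma<1$. Take $Y=0$ and $E[X]<0<\max X$, so that $X\not\preceq Y$. As $t\to\infty$,

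$$M_p(t-X)=t-E[X]+o(1),$$

which exceeds $M_p(t-Y)=t$ for all $t$ beyond some $T>\max X$. By Proposition 3.2(c), the mixtures of $X$ and $Y$ with the constant $T$ are ordered by $\preceq$. □

Two familiar classes show how selective the mixing property is.

**Example 5.4** (φ-divergences). *Let $\varphi\ge0$ be closed and convex on $[0,\infty)$, finite on $(0,\infty)$, and zero exactly at $1$. The spectrum of $E[\varphi(Q)]$ satisfies* (M) *if and only if $\varphi$ is a positive multiple of $\varphi_\gamma$ for a finite $\gamma$.*

**Detail.** Sufficiency is in Proposition 3.2. Under (M), Theorem 5.3 gives $E[\varphi(Q)]=f(\mathcal I_\gamma(Q))$ on positive densities, with $f$ strictly increasing. Mix the law of $Q$ with the constant $1$, giving $Q$ the weight $\lambda$. This multiplies the left side by $\lambda$. It leaves $\mathcal I_{\pm\infty}$ unchanged, so $\gamma$ must be finite. Then $\mathcal I_\gamma$ is also multiplied by $\lambda$, and hence $f(x)=cx$ with $c>0$.

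The function $\varphi-c\varphi_\gamma$ thus has zero expectation under every two-point law on $(0,\infty)$ with mean $1$. That makes it a multiple of $q-1$. The multiple is zero, because $\varphi$ is minimized at $1$ and $\varphi_\gamma'(1)=0$. □

**Example 5.5** (distortion families). *A spectrum of comonotonically additive risk measures satisfies* (M) *only if it is the full CVaR spectrum or is of the contamination type in Theorem 5.2(b).*

**Detail.** We must exclude finite $\gamma$. Take distinct positive densities $Q,Q'$, both increasing along three equal cells, with the same value $\beta$ of $\mathcal I_\gamma$. By strict convexity, they are the unique maximizers at radius $\beta$ for $Z=Z_\gamma(Q)$ and $Z'=Z_\gamma(Q')$, respectively. Hence $\mathcal R_\beta(Z+Z')<\mathcal R_\beta(Z)+\mathcal R_\beta(Z')$, although $Z$ and $Z'$ are comonotone. □

Law invariance has been used throughout, beginning with the formulation of (M). Divergences that depend on the geometry of the state space, such as Wasserstein divergences, would need a different notion of case-by-case comparison, and we make no claim about them.

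## References

[1] Ahmadi-Javid, A., "Entropic value-at-risk: a new coherent risk measure," *Journal of Optimization Theory and Applications* **155** (2012), 1105–1123.

[2] Balkema, A. A., and de Haan, L., "Residual life time at great age," *Annals of Probability* **2** (1974), 792–804.

[3] Blier-Wong, C., Lauzier, J.-G., and Van Oosten, Z., "An axiomatic foundation for optimized certainty equivalents," arXiv:2611.22119 (2026).

[4] Cressie, N., and Read, T. R. C., "Multinomial goodness-of-fit tests," *Journal of the Royal Statistical Society, Series B* **46** (1984), 440–464.

[5] Dentcheva, D., and Ruszczyński, A., "Optimization with stochastic dominance constraints," *SIAM Journal on Optimization* **14** (2003), 548–566.

[6] Dubra, J., Maccheroni, F., and Ok, E. A., "Expected utility theory without the completeness axiom," *Journal of Economic Theory* **115** (2004), 118–133.

[7] Föllmer, H., and Schied, A., *Stochastic Finance*, 2nd edition, de Gruyter, 2004.

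[8] Krokhmal, P. A., "Higher moment coherent risk measures," *Quantitative Finance* **7** (2007), 373–387.

[9] Kupper, M., and Schachermayer, W., "Representation results for law invariant time consistent functions," *Mathematics and Financial Economics* **2** (2009), 189–210.

[10] Machina, M. J., "'Expected utility' analysis without the independence axiom," *Econometrica* **50** (1982), 277–323.

[11] Mu, X., Pomatto, L., Strack, P., and Tamuz, O., "From Blackwell dominance in large samples to Rényi divergences and back again," *Econometrica* **89** (2021), 475–506.

[12] Ogryczak, W., and Ruszczyński, A., "Dual stochastic dominance and related mean-risk models," *SIAM Journal on Optimization* **13** (2002), 60–78.

[13] Pichler, A., "Higher order measures of risk and stochastic dominance," arXiv:2402.15387 (2024).

[14] Pichler, A., and Schlotter, R., "Entropy based risk measures," *European Journal of Operational Research* **285** (2020), 223–236.

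[15] Pinelis, I., "An optimal three-way stable and monotonic spectrum of bounds on quantiles: a spectrum of coherent measures of financial risk and economic inequality," arXiv:1310.6025 (2013).

[16] Rockafellar, R. T., "Distributional robustness, stochastic divergences, and the quadrangle of risk," *Computational Management Science* **21** (2024).
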